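\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\loss}{\mathit{loss}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Lotteries for Time-Sensitive Buyers: An Asymptotically Tight Trade-off between Revenue and Wasted Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What is a lucky draw worth to a seller? Liu, Shan and Wang sell identical items to buyers with a private valuation and a private linear cost of time, using a deterministic price that falls with the time spent. We determine how far randomization can improve on the best such scheme, for risk-neutral buyers with finitely many types. If each buyer may enter one lottery from a menu, the improvement is unbounded, but a large improvement must be paid for in wasted time. Among menus that waste time worth at most $\Lambda$ times their revenue, the largest improvement factor is $(2+o(1))\Lambda$ as $\Lambda\to\infty$. It lies between $2\Lambda+1$ and $4\Lambda+3$ for every $\Lambda>0$, and it tends to $e$ as $\Lambda\downarrow0$. If the seller can only post a random price path, which may rise as well as fall, the tight factor is $e$. For menus of $k$ lotteries, or for $k$ types, it is $\Theta(k^{1/3})$.
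\end{abstract}

\section{Introduction}
Shoppers often spend time to save money, and often they cannot be sure that the effort will pay. An app asks its users to finish some tasks and then lets them spin a wheel for a voucher. A store runs flash sales at unannounced moments. A customer who values her time highly skips all this, while a patient one takes her chances.

Liu, Shan and Wang~\cite{LSW} model such promotions without the element of chance. A buyer has a valuation $v$ and a cost per unit time (CPUT) $\theta$. The seller announces a pricing function $p(t)$, and the buyer purchases if $p(t)+\theta t\le v$ for some $t$. They seek the best pricing function, whose revenue we denote by $\OPT$. They compare $k$-step functions with fixed pricing, and they compare the value of the wasted time, $\loss$, with the revenue, $\rev$.

In this paper, we ask how much more than $\OPT$ the seller can earn with randomization. The answer is governed by the same ratio $\loss/\rev$. Throughout, buyers are risk-neutral and have finitely many types. Our contributions are as follows.
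\begin{itemize}
\item Suppose that each buyer may enter one lottery from a menu. Let $G(\Lambda)$ be the supremum of $\rev/\OPT$ over all distributions and menus with $\loss\le\Lambda\cdot\rev$. We show that $2\Lambda+1\le G(\Lambda)\le4\Lambda+3$ for all $\Lambda>0$, and that
\[G(\Lambda)=2\Lambda+O(\Lambda^{3/4})\qquad\text{as }\Lambda\to\infty\]
(Theorem~\ref{thm:waste}). So the optimal pricing scheme guarantees no positive fraction of the optimal revenue. However, a seller who earns $g\cdot\OPT$ for a large $g$ must destroy time worth $(1/2-o(1))g^2\cdot\OPT$, and the constant $1/2$ is best possible.

\item Suppose that the seller posts a random, not necessarily monotone, price path and buyers decide when to stop. We show that the revenue is at most $e\cdot\OPT$. This is tight even with negligible wasted time, and $G(\Lambda)\to e$ as $\Lambda\downarrow0$ (Theorem~\ref{thm:path}).

\item We show that the tight ratio is $\Theta(k^{1/3})$ for menus of $k$ lotteries and for distributions with $k$ types (Theorem~\ref{thm:size}).
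\end{itemize}

The constant $2$ in the first result has a geometric origin. Each type gives a right triangle in a plane, and pricing schemes can collect the area of the union of these triangles. The worst case is a recursive tiling.

\subsection{Related Works}
The closest work is~\cite{LSW}. We use its model and its notion of a separation function, and prove everything else that we need. Yang~\cite{Yang} studies screening with costly instruments in general. In the present setting, his result says that wasting time is useless when higher valuations come with stochastically lower CPUTs. In our example for Theorem~\ref{thm:waste}, the valuation and the CPUT increase together.

\paragraph{Dynamic Pricing with Randomization.}
Deng et al.~\cite{DMSW} consider a buyer with a publicly known discount rate. They turn non-adaptive lotteries into a distribution over pricing curves without losing revenue, and show that adaptive lotteries can earn much more. Our upper bounds also construct distributions over pricing schemes, but with a private CPUT some loss is unavoidable. Dilm\'e and Garrett~\cite{DG} explain random discounts by risk aversion. For buyers with deadlines, randomization is known to help both in the FedEx problem~\cite{FGKK} and with posted price sequences~\cite{MAM}. Our example for Theorem~\ref{thm:path} imitates deadlines by widely separated CPUTs.

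\paragraph{Lotteries in Bayesian Revenue Maximization.}
Lotteries do not help when the valuation is the only private parameter~\cite{Myerson}. With several goods they can beat deterministic prices by an unbounded factor, as shown by Briest et al.~\cite{BCKW} and, for two goods, by Hart and Nisan~\cite{HN}. The latter place the advantage of $k$-entry menus over bundling between $\Omega(k^{1/7})$ and $k$. From these two papers we take the device of placing successive types at geometrically growing scales. Pricing a lottery per unit of winning probability, the case $q=0$ of our Lemma~\ref{lem:round}, is familiar from~\cite{BCKW,CTT}. That monotone payments limit the power of lotteries was observed for several goods in~\cite{BHN}.

Bounds against bundling do not settle our question. The benchmark $\OPT$ already allows arbitrarily many offers, and $k$ of them can earn almost $k$ times as much as any fixed price~\cite{LSW}. We know of no earlier result relating the gain from lotteries to the time they waste.

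\section{Preliminaries}
A seller has an unlimited supply of identical items. A unit-demand buyer has a type $(\theta,v)\in(0,\infty)^2$, drawn from a distribution with finite support. Since we only compare ratios, our examples use weights that need not sum to one. Prices are non-negative.

A \emph{pricing scheme} is a set of offers $(t,p)$, such as the graph of a pricing function. The buyer picks an offer of least cost $p+\theta t$, which is assumed to exist, and buys if this cost is at most $v$. As in~\cite{LSW}, ties go to the least time, that is, to the highest price. The schemes we construct are finite, so they correspond to non-increasing step functions with a prohibitive price before the first offer. Let $\OPT$ be the supremum of the revenue over pricing schemes. A \emph{mixed scheme} draws a pricing scheme at random and announces it, so it earns at most $\OPT$.

We use two simple facts.
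\begin{itemize}
\item[(F1)] Among those who buy, a buyer with a higher CPUT spends weakly less time and pays weakly more. This follows from the two inequalities saying that each buyer prefers her own offer.
\item[(F2)] Given finitely many $a_i\ge0$ and $\theta_i>0$, offer $(\sum_{i\notin I}a_i,\sum_{i\in I}a_i\theta_i)$ for every set $I$ of indices. The least cost, called the \emph{separation function}, is $\ell(\theta)=\sum_ia_i\min\{\theta,\theta_i\}$. A buyer with $v\ge\ell(\theta)$ pays $\sum_{\theta_i\le\theta}a_i\theta_i$.
\end{itemize}

A \emph{lottery} $(x,t,p)\in[0,1]\times[0,\infty)^2$ delivers the item with probability $x$, takes expected time $t$ and has expected price $p$. For instance, the buyer spends time $t$ and then wins, with probability $x$, the right to buy at price $p/x$. A \emph{menu} $M$ is a finite set of lotteries containing the null lottery $(0,0,0)$. The buyer chooses one lottery maximizing $xv-\theta t-p$. Ties go to the highest price and then follow a fixed order.

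We write $p_M(\theta,v)$ for the price of the chosen lottery and call $\tau=\theta t$ the buyer's \emph{time loss}. The expectations of these two quantities are $\rev$ and $\loss$. Finally, $M_\lambda$ denotes $M$ with all prices multiplied by $\lambda$.

\section{From Lotteries to Pricing Schemes}
We first show how to turn a menu into a mixed scheme with a guarantee for each type. The basic step is to subtract a random amount from all winning probabilities and then normalize them to one.

\begin{lemma}\label{lem:round}
For every menu $M$ and $\alpha>0$, there is a mixed scheme in which each type $(\theta,v)$ pays in expectation at least
\[\alpha\int_0^{v/\alpha}p_M(\theta,w)\frac{\dd w}{w}.\]
\end{lemma}
\begin{proof}
Draw $q$ uniformly from $(0,1)$ and offer $\frac{\alpha}{x-q}(t,p)$ for every $(x,t,p)\in M$ with $x>q$. Fix $(\theta,v)$ and define
\[Q(w)=\max_{(x,t,p)\in M}\Big(x-\frac{p+\theta t}{w}\Big).\]
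This function is non-decreasing and takes values in $[0,1]$. Apart from finitely many points, $(0,v/\alpha)$ is a finite union of open intervals on each of which the choice of type $(\theta,w)$ is constant.

Consider such an interval whose lottery $(x,t,p)$ has $p>0$, and put $c=p+\theta t$. There $Q(w)=x-c/w$ is strictly increasing. Let $q=Q(w)$. The offer derived from $(x,t,p)$ costs $\alpha c/(x-q)=\alpha w\le v$. By the definition of $Q$, every offer costs at least $\alpha w$. So type $(\theta,v)$ buys and pays at least $\alpha p/(x-q)=\alpha pw/c$.

Since $\dd q=(c/w^2)\dd w$, these values of $q$ contribute at least the integral of $\alpha p/w$ over the interval. Different intervals with $p>0$ have disjoint images under $Q$, so the contributions add up.
\end{proof}

Applying this to a discounted menu gives a guarantee that depends only on the buyer's own payment and time loss.

\begin{lemma}\label{lem:discount}
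For every menu $M$ and $\lambda\in(0,1)$, there is a mixed scheme in which each type with payment $p>0$ and time loss $\tau$ in $M$ pays in expectation at least
\[\lambda p\ln\frac{p+\tau}{\lambda p+\tau}.\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:round} for $M_\lambda$ with $\alpha=1$. Let the type be $(\theta,v)$, and let $u$ be its utility in $M$. Let $U(w)$ be the utility of type $(\theta,w)$ in $M_\lambda$, and put $h(w)=U(w)-uw/v$. The function $h$ is continuous and piecewise linear. If $(\theta,w)$ chooses $(x',t',\lambda p')$ and $h$ is differentiable at $w$, then
\begin{equation}\label{eq:tangent}
h(w)+(v-w)h'(w)=x'v-\theta t'-\lambda p'-u\le(1-\lambda)p'=\frac{1-\lambda}{\lambda}\,p_{M_\lambda}(\theta,w).
\end{equation}
The inequality holds because $(x',t',p')$ was available to $(\theta,v)$.

The lottery chosen by $(\theta,v)$ has $x-u/v=(p+\tau)/v$. Hence
\[h(w)\ge h_0(w):=(p+\tau)w/v-(\lambda p+\tau).\]
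The line $h_0$ vanishes at $w_0=v(\lambda p+\tau)/(p+\tau)<v$. For small $w>0$, only lotteries with $t'=p'=0$ are chosen. These have $x'\le u/v$, so $h(w)\le0$. Therefore $h$ has a largest zero $w_1$ in $(0,v]$, it satisfies $w_1\le w_0$, and $h>0$ on $(w_1,v]$. Integrating by parts for $h$ and then for $h_0$ gives
\begin{align*}
\int_{w_1}^v\frac{h+(v-w)h'}{w}\dd w&=\int_{w_1}^vh\cdot\Big(\frac1w+\frac v{w^2}\Big)\dd w
\ge\int_{w_0}^vh_0\cdot\Big(\frac1w+\frac v{w^2}\Big)\dd w\\
&=\int_{w_0}^v\frac{h_0+(v-w)h_0'}{w}\dd w=(1-\lambda)p\ln\frac v{w_0}.
\end{align*}
Together with~\eqref{eq:tangent}, this proves the lemma.
\end{proof}

When $\tau$ is much larger than $p$, the best choice $\lambda=1/2$ yields about $p^2/(4\tau)$. The next lemma doubles this by a different construction, tailored to the support of the distribution.

\begin{lemma}\label{lem:triangles}
For every distribution, menu and $\epsilon\in(0,1/6)$, there is a mixed scheme in which each type in the support with $0<p\le\epsilon^3\tau$ pays in expectation at least $(1-6\epsilon)\,p^2/(2\tau)$.
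\end{lemma}
\begin{proof}
Number these types so that $\theta_1\le\theta_2\le\cdots$. Let type $i$ choose $(x_i,t_i,p_i)$. Put $s_i=\theta_i/v_i$, and let $q_i=x_i-s_it_i-p_i/v_i\ge0$ be its utility divided by its valuation. Optimality of its choice gives
\begin{equation}\label{eq:ic}
x_k-q_i\le s_it_k+p_k/v_i\qquad\text{for all }i,k.
\end{equation}

\emph{Triangles.} Define
\[T_i=\{(s,q): s\ge s_i,\ q\ge q_i,\ q+st_i\le x_i\},\qquad
\Delta_i=\{(z,y): z,y\ge0,\ y+z\tau_i\le p_i\}.\]
The affine map $\Phi_i(s,q)=(s/s_i-1,\ v_i(q-q_i))$ sends $T_i$ onto $\Delta_i$ and multiplies areas by $\theta_i/s_i^2$. The area of $\Delta_i$ is $p_i^2/(2\tau_i)$. Points of $T_i$ satisfy $s\le(1+\epsilon^3)s_i$ and $q\in[0,1]$.

The key property is
\begin{equation}\label{eq:overlap}
\Phi_i(T_i\cap T_k)\subseteq\Delta_k\qquad\text{for }k<i.
\end{equation}
Indeed, by~\eqref{eq:ic} a point of $T_i\cap T_k$ satisfies $(q-q_i)+(s-s_i)t_k\le p_k/v_i$. Its image thus satisfies $y+z\theta_it_k\le p_k$ with $z,y\ge0$, and we have $\theta_it_k\ge\tau_k$.

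\emph{Classes.} Draw $\omega$ uniformly from $[0,\epsilon)$. For each integer $m$, class $m$ consists of the types with
\[\ln s_i-\omega\in[m\epsilon,\ (m+1)\epsilon-\epsilon^2].\]
Each type lies in some class with probability $1-\epsilon$. Fix $\omega$ and discard the other types. Two values $s_i$ differ by a factor of at most $e^\epsilon$ within a class, and of at least $e^{\epsilon^2}>1+\epsilon^3$ between classes. In particular, triangles $T_i$ from different classes are disjoint.

Define
\[O_i=T_i\setminus\bigcup_{k<i}T_k,\qquad a_i(q)=\int_{\{s:(s,q)\in O_i\}}\frac{\dd s}{s^2}.\]
The sets $O_i$ are disjoint, so
\begin{equation}\label{eq:budget}
\sum_{i:\,s_i\ge\sigma}a_i(q)\le\frac1\sigma\qquad\text{for all }q\text{ and all }\sigma>0.
\end{equation}
Let $C(j)$ be the set of types $k\le j$ in the class of $j$. By~\eqref{eq:overlap}, $\Phi_k(O_k)$ contains every point of $\Delta_k$ that lies in no earlier triangle $\Delta_{k'}$ of the same class. Hence the sets $\Phi_k(O_k)$ with $k\in C(j)$ cover $\Delta_j$. Comparing areas gives
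\begin{equation}\label{eq:area}
\int_0^1\sum_{k\in C(j)}\theta_ka_k(q)\dd q\ \ge\ (1+\epsilon^3)^{-2}\,\frac{p_j^2}{2\tau_j}.
\end{equation}

\emph{The scheme.} Draw $q$ uniformly from $(0,1)$. Use (F2) with the separation function
\[\ell_q(\theta)=\kappa\sum_ia_i(q)\min\{\theta,\theta_i\},\qquad\kappa=(1-2\epsilon)e^{-2\epsilon}.\]
Call $i$ \emph{active} if $a_i(q)>0$. This implies $q_i\le q\le x_i-s_it_i$. Suppose that $i$ and $k$ are active and $i$ is in a lower class than $k$. Then~\eqref{eq:ic} gives $s_kt_k\le x_k-q\le s_it_k+p_k/v_i$, so
\begin{equation}\label{eq:decay}
v_i\le\frac{p_k/\tau_k}{1-s_i/s_k}\,v_k\le\frac{\epsilon^3}{1-e^{-\epsilon^2}}\,v_k\le2\epsilon v_k.
\end{equation}

We claim that type $j$ buys whenever some $k\in C(j)$ is active. Note that $v_k=\theta_k/s_k\le e^\epsilon v_j$. By~\eqref{eq:budget}, the class of $j$ and all higher classes together contribute at most $\theta_je^\epsilon/s_j=e^\epsilon v_j$ to $\ell_q(\theta_j)/\kappa$.

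Now list, in descending order, the lower classes that contain an active type. In the $r$-th of them, let $i$ be an active type with the largest CPUT. By~\eqref{eq:budget}, this class contributes at most $\theta_ie^\epsilon/s_i=e^\epsilon v_i$. Repeated use of~\eqref{eq:decay} gives $v_i\le(2\epsilon)^rv_k$. Altogether,
\[\ell_q(\theta_j)\le\kappa e^{2\epsilon}v_j\sum_{r\ge0}(2\epsilon)^r=v_j,\]
which proves the claim.

Thus, for every $q$, type $j$ pays at least $\kappa\sum_{k\in C(j)}\theta_ka_k(q)$. The lemma follows from~\eqref{eq:area}, since $(1-\epsilon)\kappa(1+\epsilon^3)^{-2}\ge1-6\epsilon$.
\end{proof}

For the examples, we also need an upper bound on $\OPT$.

\begin{lemma}\label{lem:opt}
If $v\le\theta$ for every type, then $\OPT\le\max_z z\Pr[\theta\ge z]$.
\end{lemma}
\begin{proof}
Fix a pricing scheme. List the types that buy by non-decreasing CPUT, and let type $i$ take $(t_i,p_i)$. Put $(t_0,p_0)=(1,0)$. Then
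\[0\le p_i-p_{i-1}\le\theta_i(t_{i-1}-t_i)\qquad\text{for all }i\ge1.\]
For $i=1$ this holds because $p_1+\theta_1t_1\le v_1\le\theta_1$. For $i>1$ it follows from (F1) and the optimality of the choice of type $i$. So the revenue is at most $\sum_i(t_{i-1}-t_i)\,\theta_i\Pr[\theta\ge\theta_i]$. The coefficients $t_{i-1}-t_i$ are non-negative and sum to at most one.
\end{proof}

\section{Lottery Revenue and Wasted Time}
We can now prove the main result. Recall that $G(\Lambda)$ is the supremum of $\rev/\OPT$ over all finitely supported distributions and all menus with $\loss\le\Lambda\cdot\rev$.

\begin{theorem}\label{thm:waste}
For all $\Lambda>0$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:main}
\frac1{1-\Lambda\ln(1+1/\Lambda)}\ \le\ G(\Lambda)\ \le\ \Big(\lambda\ln\frac{1+\Lambda}{\lambda+\Lambda}\Big)^{-1}.
\end{equation}
In particular, $2\Lambda+1\le G(\Lambda)\le4\Lambda+3$. Moreover, $G(\Lambda)=2\Lambda+O(\Lambda^{3/4})$ as $\Lambda\to\infty$.
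\end{theorem}
\begin{proof}
\emph{Upper bounds.} The function $\varphi(z)=\ln\frac{1+z}{\lambda+z}$ is convex and decreasing on $[0,\infty)$. Lemma~\ref{lem:discount} collects $\lambda p\,\varphi(\tau/p)$ from each paying type. Weight these types by their shares of the revenue. The mean of $\tau/p$ is then at most $\Lambda$, so Jensen's inequality gives $\OPT\ge\lambda\varphi(\Lambda)\,\rev$. This is the upper bound in~\eqref{eq:main}. The linear bounds follow from~\eqref{eq:main} with $\lambda=1/2$ and the inequality $\ln(b/a)\ge2(b-a)/(a+b)$ for $b>a>0$.

Next, fix $\epsilon\in(0,1/6)$. Write $\rev=\rev_0+\rev_1$, where $\rev_0$ comes from the types with $p>\epsilon^3\tau$. The preceding argument, applied to these types alone, gives $\rev_0\le(4\epsilon^{-3}+3)\OPT$. For the other paying types, the Cauchy--Schwarz inequality and Lemma~\ref{lem:triangles} give
\[\rev_1^2\le\loss\cdot\mathbb E\Big[\frac{p^2}{\tau}\,;\ 0<p\le\epsilon^3\tau\Big]\le\rev\cdot\frac{2\Lambda\,\OPT}{1-6\epsilon}.\]
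By the AM--GM inequality, $\rev_1\le\rev/2+\Lambda\,\OPT/(1-6\epsilon)$. Hence
\[G(\Lambda)\le\frac{2\Lambda}{1-6\epsilon}+8\epsilon^{-3}+6.\]
For large $\Lambda$, the choice $\epsilon=\Lambda^{-1/4}$ yields $G(\Lambda)\le2\Lambda+O(\Lambda^{3/4})$.

\emph{The tiling.} For the lower bound, we make the triangles of Lemma~\ref{lem:triangles} nearly tile the strip $s\ge1$, $0\le q\le1$. We stack small triangles along the line $s=1$, stack smaller ones along each hypotenuse, and repeat.

Take a complete $B$-ary tree of depth $D$. The root is a dummy with $q=0$ and $g=B/(B+\Lambda)$. For $i=0,\dots,B-1$, child $i$ of a node $\nu$ receives the numbers
\[q=q_\nu+\frac{i\,g_\nu}{B},\qquad g=\frac{g_\nu}{B+\Lambda+1},\qquad s=s_\nu\Big(1+\frac{1-i/B}{\Lambda}\Big),\]
except that all children of the root have $s=1$. Number the non-root nodes $1,2,\dots$ in preorder, and put
\[x_j=q_j+(1+\Lambda)g_j,\qquad t_j=\Lambda g_j/s_j,\qquad L_j(s)=x_j-st_j.\]
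The interval $[q,q+g]$ of a node lies within that of its parent. Therefore every proper descendant $k$ of a node $\nu$ satisfies
\begin{equation}\label{eq:nest}
x_k\le q_\nu+g_\nu(1+\Lambda/B).
\end{equation}
Taking $\nu$ to be the root shows that $x_k\le1$.

We prove by induction on $j$ that
\begin{equation}\label{eq:below}
L_k(s_j)\le q_j\qquad\text{for all }k<j.
\end{equation}
Let $\nu$ be the parent of $j$. If $k$ precedes $\nu$, then $L_k(s_j)\le L_k(s_\nu)\le q_\nu\le q_j$. If $k=\nu$, then equality holds by construction. Otherwise, $k$ is in the subtree of a sibling $c$ that comes $d\ge1$ places before $j$, and
\[q_j=q_c+d\,g_c\Big(1+\frac{\Lambda+1}{B}\Big).\]
For $k\ne c$, inequality~\eqref{eq:nest} gives $L_k(s_j)\le x_k\le q_j$. For $k=c$, we have $s_c-s_j\le d\,s_c/(B\Lambda)$, so $L_c(s_j)\le q_c+g_c(1+d/B)\le q_j$. This proves~\eqref{eq:below}.

\emph{The instance.} Let $R$ be large. Type $j$ has $\theta_j=R^j$, valuation $v_j=\theta_j/s_j$ and weight $R^{-j}$. The menu consists of the null lottery and the lotteries $(x_j,t_j,g_jv_j)$.

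Type $j$ obtains utility $q_jv_j\ge0$ from lottery $j$. By~\eqref{eq:below}, it obtains strictly less from every earlier lottery. For large $R$, every later lottery has a price above $v_j$. So it chooses lottery $j$. Its time loss is $\theta_jt_j=\Lambda g_jv_j$, and thus $\loss=\Lambda\cdot\rev$.

Since $s_j\ge1$, Lemma~\ref{lem:opt} gives $\OPT\le R/(R-1)$. Summing level by level,
\[\rev=\sum_j\frac{g_j}{s_j}=\frac{B\beta}{B+\Lambda}\sum_{d=0}^{D-1}(\beta\mu)^d,\qquad\text{where }\beta=\frac B{B+\Lambda+1},\quad\mu=\frac1B\sum_{i=0}^{B-1}\frac{\Lambda}{\Lambda+1-i/B}.\]
As $B\to\infty$, we have $\beta\to1$ and $\mu\to\Lambda\ln(1+1/\Lambda)$. Letting $R$, then $B$, then $D$ tend to infinity proves the lower bound in~\eqref{eq:main}.
\end{proof}

\section{Revenue and Random Price Paths}
A menu lets different buyers enter different draws. A more direct way to randomize a pricing function is to let all buyers watch the same random price.

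A \emph{random price path} has finitely many dates, starting at $0$, and a finite probability tree of publicly observed histories. Each history carries a current price, and prices may rise or fall. The seller commits to the tree and announces it. At each date the buyer purchases, leaves, or waits until the next date at cost $\theta$ per unit time. Every pure strategy determines a lottery $(x,t,p)$. A random price path is therefore a special menu, and we keep the same tie-breaking rule.

\begin{lemma}\label{lem:monotone}
If $M$ is the menu of a random price path, then $p_M(\theta,v)$ is non-decreasing in $v$.
\end{lemma}
\begin{proof}
Call a function $K(v,\lambda)$ \emph{submodular} if
\[K(v',\lambda')+K(v,\lambda)\le K(v',\lambda)+K(v,\lambda')\qquad\text{for }v<v',\ \lambda<\lambda'.\]
Suppose that $K$ is submodular, and that $K^+=\max\{K,0\}$ is non-decreasing in one argument and non-increasing in the other. Then $K^+$ is submodular. Indeed, if both terms on the left are positive, we use the inequality for $K$. Otherwise the left side is at most the largest of the four values of $K^+$, which by monotonicity appears on the right.

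Fix $\theta$. At each history, let $V(v,\lambda)$ be the optimal continuation utility when all prices are multiplied by $\lambda\ge0$. We show by backward induction that $V$ is submodular.

Let $H$ be the optimal continuation utility without an immediate purchase. At the last date, $H=0$. At earlier dates, $H$ is the positive part of the expected next value of $V$ minus the waiting cost. It is non-decreasing in $v$ and non-increasing in $\lambda$, so it is submodular by the observation above.

If the current price is $P$, then $V=v-\lambda P+K^+$, where $K=H-v+\lambda P$ is submodular. The function $H$ is a maximum of functions $xv-\theta t-\lambda p$ with $x\le1$. Hence $K$ is non-increasing in $v$, convex in $\lambda$, and non-positive at $\lambda=0$. The last two properties make $K^+$ non-decreasing in $\lambda$. So $K^+$ is submodular, and so is $V$.

At the initial history, the tie-breaking rule gives
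\[p_M(\theta,v)=\lim_{\lambda\uparrow1}\frac{V(v,\lambda)-V(v,1)}{1-\lambda}.\]
By submodularity, this is non-decreasing in $v$.
\end{proof}

\begin{theorem}\label{thm:path}
Every random price path has $\rev\le e\cdot\OPT$. The factor $e$ is tight, even among paths with $\loss\le\Lambda\cdot\rev$ for any fixed $\Lambda>0$. Consequently, $\lim_{\Lambda\downarrow0}G(\Lambda)=e$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:round} with $\alpha=1/e$ and integrate only over $[v,ev]$. By Lemma~\ref{lem:monotone}, each type pays at least $p_M(\theta,v)/e$. This proves the upper bound. The last assertion will follow from tightness and~\eqref{eq:main} with $\lambda=1/e$.

\emph{The instance.} Fix $r>1$ and integers $m,D\ge1$, and put $c=e\,r^{-m-1}\ln r$. Take a complete $m$-ary tree of depth $D$, and denote the children of $\nu$ by $\nu_0,\dots,\nu_{m-1}$. Set $W=1$ at the root and $W_{\nu_j}=(1-r^{j-m})W_\nu$. Let $R>r^m$ be large, and set $\pi_\nu=R^n$ if $\nu$ is the $n$-th node in postorder.

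Each node $\nu$ has a flash sale at price $\pi_\nu$ and $m$ types $(\nu,1),\dots,(\nu,m)$. Type $(\nu,j)$ has valuation $r^j\pi_\nu$ and weight $cW_\nu/\pi_\nu$. We arrange sales and types in one list by the rule
\[\mathrm{list}(\nu)=\text{sale }\nu,\ \mathrm{list}(\nu_0),\ (\nu,1),\ \mathrm{list}(\nu_1),\ (\nu,2),\ \dots,\ \mathrm{list}(\nu_{m-1}),\ (\nu,m),\]
omitting the sublists at a leaf. Let $\Gamma$ be large compared with all previous parameters. A sale at position $i$ of the root's list has date $\Gamma^i$, and a type at position $i$ has CPUT $\Gamma^{-i}$.

\emph{The random path.} The dates are $0$ and the dates of the sales. The root's sale always occurs. After the sale of an internal node $\nu$, the next sale is that of $\nu_j$ with probability $r^{-j}-r^{-j-1}$. With the remaining probability, and after a leaf, there are no more sales. Outside the sales the price exceeds all valuations. Buyers observe only the prices.

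For any type, waiting through all dates listed before it costs at most $1/\Gamma$. Going on to a later date costs at least $\Gamma-1/\Gamma$, which exceeds its valuation. So every time loss is at most $1/\Gamma$, and $\loss\to0$ as $\Gamma\to\infty$.

Let $\mu_\nu$ be the probability that sale $\nu$ occurs. We claim that type $(\nu,j)$, with valuation $v=r^j\pi_\nu$, then buys at this sale. All earlier prices exceed $v$. At each earlier date, waiting is worth at least $\mu_\nu(r-1)\pi_\nu-1/\Gamma>0$, so the buyer stays. At the sale, buying is worth $v-\pi_\nu>0$. Waiting can lead to a purchase only if the next sale is one of $\nu_0,\dots,\nu_{j-1}$. It is therefore worth strictly less than $(1-r^{-j})v=v-\pi_\nu$, which proves the claim. It follows that
\[\rev\ge cm\sum_\nu\mu_\nu W_\nu=cm\sum_{d=0}^D\rho^d,\]
where
\[\rho=\sum_{j=0}^{m-1}(r^{-j}-r^{-j-1})(1-r^{j-m})=1-r^{-m}\big(1+m(1-1/r)\big).\]
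As $D\to\infty$, this bound tends to $\frac{e\,m\ln r}{r+m(r-1)}$. That in turn tends to $e$ if we let $m\to\infty$ and then $r\downarrow1$.

\emph{Pricing schemes.} It remains to show that $\OPT\le1+o(1)$ as $R\to\infty$, uniformly in $\Gamma$. Fix a pricing scheme. Call a type of node $\nu$ \emph{significant} if it pays more than $r^m\pi_\nu/R$. Every other type contributes at most $cr^m/R$, and the number of types does not depend on $R$.

A significant type of $\nu$ pays more than the valuation of any type whose node precedes $\nu$ in postorder. On the other hand, by (F1) the payments of those who buy are non-increasing along the list. Two consequences follow. First, the nodes with significant types lie on a single path from the root, which we end at the deepest such node. Second, if this path continues from $\nu$ to $\nu_j$, then the significant types of $\nu$ are among $(\nu,1),\dots,(\nu,j)$.

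Suppose that the first of these is $(\nu,i)$. Then each of them pays at most $r^i\pi_\nu$. Since $zr^{-z}\le1/(e\ln r)$ for all $z\ge0$, together they contribute at most
\[cW_\nu(j-i+1)r^i\le\frac{cW_\nu r^{j+1}}{e\ln r}=r^{j-m}W_\nu=W_\nu-W_{\nu_j}.\]
At the last node of the path, the same estimate with $j=m$ gives $W_\nu$. These bounds telescope to $1$.
\end{proof}

\section{Revenue and Menu Size}
The example for Theorem~\ref{thm:waste} uses many lotteries. We now determine the gain when their number is limited.

\begin{lemma}\label{lem:cube}
For every menu $M$, there is a mixed scheme in which each type $(\theta,v)$ with payment $p$ in $M$ pays in expectation at least $p^{3/2}/(24\sqrt v)$.
\end{lemma}
\begin{proof}
We use two mixed schemes with equal probability. The first is that of Lemma~\ref{lem:round} for $M_{1/2}$ and $\alpha=1/2$. The second draws $q$ uniformly from $(0,1)$ and takes the slice of the convex hull of $M$ with winning probability $q$. It offers $(t'/2,p'/4)$ for each vertex $(q,t',p')$ of this slice.

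Let $(\theta,v)$ choose $(x,t,p)$ with $p>0$, and let $A_1,A_2$ be its expected payments in the two schemes. Write $c=\theta t+p/2$, and likewise $c'=\theta t'+p'/2$ for any point $(x',t',p')$ of the convex hull. Call such a point \emph{cheap} if $p'<p/2$. Optimality of $(x,t,p)$ implies
\begin{equation}\label{eq:cheap}
x'v-c'<xv-c-p/4\qquad\text{for every cheap point}.
\end{equation}
Let $\delta$ be the least non-negative number such that some cheap lottery maximizes $x'(v+\delta)-c'$ over $M$, with $\delta=\infty$ if there is none. By~\eqref{eq:cheap}, $\delta>0$. For $w\in[v,v+\delta)$ we have $p_{M_{1/2}}(\theta,w)\ge p/4$, so
\[A_1\ge\frac p8\ln\Big(1+\frac{\min\{\delta,v\}}v\Big)\ge\frac{p\min\{\delta,v\}}{12v}.\]
If $\delta\ge v$, we are done because $p\le v$.

Otherwise, take a cheap maximizer at $v+\delta$. It satisfies $c'-c\le(x'-x)(v+\delta)$, and so~\eqref{eq:cheap} gives $x'-x>p/(4\delta)$. Let $q\in[x,x+p/(4\delta)]$, and let $C$ be the least value of $c'$ on the slice at $q$. Mixing the maximizer with $(x,t,p)$ shows that
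\[C\le c+(q-x)(v+\delta)\le q(v+\delta)\le2v.\]
So the buyer purchases in the second scheme. The first of these inequalities also gives $qv-C\ge xv-c-p/4$. By~\eqref{eq:cheap}, the vertex she selects is not cheap, and she pays at least $p/8$. Thus $A_2\ge p^2/(32\delta)$, and
\[\frac{A_1+A_2}2\ge\sqrt{A_1A_2}\ge\sqrt{\frac{p^3}{384v}}\ge\frac{p^{3/2}}{24\sqrt v}.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:size}
If the menu has at most $k$ non-null lotteries, or the distribution has at most $k$ types, then $\rev\le16k^{1/3}\OPT$. For every $k\ge1$, some instance satisfying both restrictions has $\rev\ge\frac1{16}\lfloor k^{1/3}\rfloor\OPT$.
\end{theorem}
\begin{proof}
Unused lotteries can be deleted, so it suffices to bound menus with $k$ non-null lotteries. Let $\gamma=(k/12)^{2/3}$. By Lemma~\ref{lem:cube}, the types with $v\le\gamma p$ contribute at most $24\sqrt\gamma\,\OPT$. The types that choose a given lottery of price $p$ and have $v>\gamma p$ would all accept the fixed price $\gamma p$, so they contribute at most $\OPT/\gamma$. Hence
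\[\rev\le(24\sqrt\gamma+k/\gamma)\OPT\le16k^{1/3}\OPT.\]

For the example, we adapt the layered construction of~\cite{HN}. Put $N=\lfloor k^{1/3}\rfloor$ and $h=1/(4N^2)$. Number the pairs $(a,b)\in\{1,\dots,N^2\}\times\{0,\dots,N-1\}$ lexicographically by $j=1,\dots,N^3$, and let $s_j=1+b/N$. Type $j$ has valuation $v_j=2^j$, CPUT $s_jv_j$ and weight $2^{-j}$. Lottery $j$ is
\[\big(1-s_j^2/4+ah,\ \ 1-s_j/2,\ \ hv_j\big),\]
and its winning probability lies in $[0,1]$. The utility of type $j=(a,b)$ from lottery $j'=(a',b')$ is
\[v_j\Big[(1-s_j/2)^2+h\big(a'-(b-b')^2-2^{j'-j}\big)\Big].\]
For $j'=j$, the coefficient of $h$ is $a-1\ge0$. For $j'<j$ it is smaller, because $a'-(b-b')^2\le a-1$. For $j'>j$ it is no larger, because $a'-a\le j'-j\le2^{j'-j}-1$.

So type $j$ pays at least $hv_j$, and $\rev\ge N^3h=N/4$. Since $2^j\le\theta_j<2^{j+1}$, Lemma~\ref{lem:opt} gives $\OPT\le4$.
\end{proof}

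\section{Conclusion}
We have measured how far the optimal pricing scheme for time-sensitive buyers is from optimal once randomization is allowed. Random price paths gain at most a factor of $e$. Menus of lotteries can gain without bound, and for large waste their greatest gain is asymptotically twice the ratio of time loss to revenue.

Two questions remain. We have determined $G$ asymptotically at both ends of its range, but only within a factor of three in between. Also, the tight example for random price paths uses discounts that expire. We do not know the tight factor when every realized path must be non-increasing.

\end{document}
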